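# Sparse Pools for Short-Molecule DNA Storage with Symmetric Sequencing Channels: Improved Scaling Laws and Cases of Exact Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the amount of information that can be stored in $M$ unordered molecules of length $\beta\log M$, when the molecules are too short to be indexed and are read through a symmetric memoryless channel. For every such channel that remains noisy after identical inputs are merged, we improve the achievability bound of Tamir, Weinberger and Guillén i Fàbregas by a power of $M$. The new bound has up to four ranges of $\beta$, separated by explicit thresholds. For erasure channels and binary-input symmetric channels, it is optimal up to a constant factor everywhere except possibly at the thresholds. For these channels and for $q$-ary symmetric substitutions, it is optimal including the leading constant in two of the ranges. In one of these two, the optimal log-cardinality is asymptotic to $c\,M^{(1+\beta\log\tau)/2}\sqrt{\log M}$, where $c$ is explicit and $\tau-1$ is the $\chi^2$-information of the channel under a uniform input.

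**Index Terms.** Converse bounds, DNA storage, erasure channel, I-MMSE relation, permutation channel, sparse superposition codes.

## I. Introduction

A pool of DNA molecules has no order, and it can only be read by sampling molecules and sequencing them with errors. This paper asks how much a pool can store when its molecules are too short to carry addresses. We are interested in the power of the pool size, and also in the logarithmic factor and the leading constant.

### A. The DNA Storage Channel Model

We use the noisy shuffling-sampling model [2]. A message is written as a multiset of at most $M$ strings of length $L=\beta\log M$ over an alphabet of size $q$. The reader draws $N=\xi M$ molecules with replacement and sees each through a discrete memoryless channel $W$. Following [1], $\Psi=\Psi(M,\beta,W)$ denotes the asymptotic log-cardinality of the best reliable codes.

### B. The Short-Molecule Regime

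When $\beta<1/\log q$, there are fewer strings than molecules, and the message is carried by the frequencies of the strings. Without sequencing noise,
$$\Psi\sim\tfrac12(1-\beta\log q)\,M^{\beta\log q}\log M .$$
This was conjectured in [2] and proved in [3], [4]. For symmetric noisy channels, the main theorem of Tamir, Weinberger and Guillén i Fàbregas [1] is
$$\Psi\gtrsim\tfrac12\big(1-\beta R_{\max}(W)\big)\,M^{\beta R_{\max}(W)}\log M. \tag{1}$$
Here $R_{\max}(W)$ is a lower bound on the zero-undetected-error capacity. It is at most the Shannon capacity $C(W)$, and it is zero when all transition probabilities are positive.

### C. Our Contribution

Theorem 1 applies to every symmetric channel in the sense of [1] that remains noisy after identical inputs are merged. It replaces $R_{\max}(W)$ in the exponent of (1) by a number strictly larger than $C(W)$. Three thresholds divide the values of $\beta$ into at most four ranges, and each range has its own formula.

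Theorem 2 gives converses for erasure channels, binary-input symmetric channels, and $q$-ary symmetric substitution channels with error probability below $1-1/q$. For all three families it determines $\Psi$ up to a factor $1+o(1)$ in two of the ranges. In particular, in the range $r_1<1/\beta<r_2$ defined in Section IV,
$$\Psi\sim\tfrac12\sqrt{\xi\big(\beta\log(q^2/\tau)-1\big)}\;M^{(1+\beta\log\tau)/2}\sqrt{\log M},\qquad \tau=\sum_y\frac{\sum_xW(y|x)^2}{\sum_xW(y|x)}. \tag{2}$$
For the first two families, Theorem 2 also determines $\Psi$ up to a constant factor in the other ranges.

### D. Related Works

Apart from [1], the closest works are [5] and [6]. Gerzon, Shomorony and Weinberger [5] achieve the order $M^{\beta\log q}\log M$, with a loss in the coefficient given by $\log\det WW^{\mathsf T}$. They assume a well-conditioned channel and $\beta>2/(3\log q)$. Su, Wang and Guruswami [6] code in the Fourier domain and obtain a low-complexity scheme, with a smaller coefficient, for quaternary substitutions. Neither coefficient is positive outside the last of our four ranges. The converse in [5] is the noiseless one.

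We borrow several ideas. The Fourier viewpoint appears in [6], and our sparse pools are analogous to the sparse superposition codes of Joseph and Barron [7]. Revealing clean samples in a converse goes back to Maurey's empirical method [8] and to pinning [9]. We also reveal Gaussian observations, as in stochastic localization [10], and analyze them by the I-MMSE relation [11]. See [12] for a related connection between estimation error and Gaussian width. The comparison of binary channels with erasure channels is known [13], [14].

### E. Outline

Section II formulates the problem, and Section III motivates sparse pools. Section IV presents the spectral tools. Section V contains the coding scheme and the main results, and Section VI lists what remains open. All proofs are in the appendices.

## II. Notation Conventions and Problem Formulation

### A. Notation Conventions

Logarithms are natural. The letters $c,C$ denote positive constants that do not depend on $L$ and may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The Hamming weight of $z$ is $\mathrm{wt}(z)$. "With high probability" means with probability $1-o(1)$.

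### B. Problem Formulation

Let $W$ have finite input and output alphabets $\mathcal X$ and $\mathcal Y$, with $|\mathcal X|=q$ and no unreachable outputs. Fix $\xi>0$ and $r=1/\beta>\log q$. We let the integer $L$ grow and put
$$M=\lceil e^{rL}\rceil,\qquad N=\lceil \xi M\rceil,\qquad n=q^L,\qquad V=W^{\otimes L}.$$
A codeword, or *pool*, is a nonempty multiset of at most $M$ strings. We identify it with its empirical probability mass function (PMF) $p$ on $\mathcal X^L$. The reads $Y^N=(Y_1,\dots,Y_N)$ are i.i.d. with law $Q_p=pV$.

Consider sequences of codes $\mathcal C_M$ with vanishing average error probability. We write $\Psi\gtrsim F$ if some such sequence has $\liminf\log|\mathcal C_M|/F\ge1$, and $\Psi\lesssim F$ if every such sequence has $\limsup\log|\mathcal C_M|/F\le1$. If both hold, we write $\Psi\sim F$. The notation $\Psi=\Theta(F)$ means that $cF\lesssim\Psi\lesssim CF$.

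## III. Motivation for Sparse Pools

The scheme of [1] discards each read that cannot be traced to a unique molecule. The following heuristic, which the proofs do not use, shows what ambiguous reads are worth in bulk.

Store $m$ random strings in equal proportions. To test whether a string $x$ is present, add up over the reads the likelihood ratio of $x$ against a uniform input. The presence of $x$ raises this sum by about $N\tau^L/m$, and the sum fluctuates by about $\sqrt{N\tau^L}$. If the fluctuations are Gaussian, there are about $m$ false alarms when $N\tau^L/(2m^2)\approx\log(n/m)$. The pool then carries
$$m\log(n/m)\approx\sqrt{\tfrac12N\tau^L\log(n/m)}$$
nats, which is (2).

This calculation ignores the heavy tail of the likelihood ratio and the interference between stored strings. These two effects produce the thresholds $r_1$ and $r_2$, respectively.

## IV. Spectral Properties of Symmetric Channels

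**Definition 1** ([1], [15]). Let $\mathcal X$ be an abelian group. The channel $W$ is *symmetric* if for every $a\in\mathcal X$ there is a permutation $\mathcal T_a$ of $\mathcal Y$ such that $W(\mathcal T_ay|x+a)=W(y|x)$ for all $x,y$.

We call $W$ *nondegenerate* if its rows are distinct and some output can be reached from two inputs. Identical rows of a symmetric channel can be merged by passing to a quotient group. So this assumption excludes only noiseless channels.

Let $X$ be uniform on $\mathcal X$, and let the output $Y$ have law $\bar W$. For each character $\chi$ of $\mathcal X$, define
$$\kappa(x,y)=\frac{W(y|x)}{\bar W(y)},\qquad f_\chi(y)=\mathbb E[\chi(X)\mid Y=y],\qquad \lambda_\chi=\mathbb E|f_\chi(Y)|^2\in[0,1].$$
Let $\rho$ be the number of positive $\lambda_\chi$, and put
$$\Lambda(s)=\log\mathbb E\,\kappa(X,Y)^s,\qquad \Phi(\theta)=\log\sum_{\chi:\lambda_\chi>0}\lambda_\chi^\theta .$$
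Note that $\Lambda'(0)=C(W)$. The three thresholds are
$$r_1=2\Lambda'(1)-\log\tau,\qquad r_2=\log\tau-2\Phi'(1),\qquad r_3=\log\rho-\Phi'(0).$$
The following facts are proved in Appendix A.

**Proposition 1.** *Let $W$ be symmetric and nondegenerate.*

*(a) The $f_\chi$ are orthogonal under $\bar W$. For every $x$, $\mathbb E[f_\chi(Y)|X=x]=\lambda_\chi\chi(x)$ and $\mathbb E[|f_\chi(Y)|^2|X=x]=\lambda_\chi$.*

*(b) The characters with $\lambda_\chi>0$ separate the points of $\mathcal X$, and $\Phi$ is strictly convex and strictly decreasing. Moreover, $\Lambda(1)=\Phi(1)=\log\tau$ and $r_1\le r_2<r_3$.*

*(c) If $q=2$, then $r_1\le\log q$.*

Two families will recur. The *erasure channel* keeps a symbol with probability $\eta\in(0,1)$ and otherwise erases it. The *substitution channel* $S_a$ keeps a symbol with probability $a\in(0,1)$ and otherwise replaces it by a uniform symbol. For nontrivial $\chi$ they have $\lambda_\chi=\eta$ and $\lambda_\chi=a^2$, respectively. For $S_a$, the Cauchy–Schwarz inequality gives
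$$\max\kappa=1+(q-1)a\le\sqrt{q\tau}, \tag{3}$$
so again $r_1\le\log q$.

We extend $\kappa$, $f_\chi$ and $\lambda_\chi$ to strings by taking products. In statements about strings, $\chi$ ranges over the characters of $\mathcal X^L$. We write $T=\tau^L$.

A converse must handle pools that are far from uniform. For a PMF $p$ on $\mathcal X^L$, let $\sigma_i(p)$ be the singular values of the matrix
$$B_p(x,y)=\sqrt{p(x)}\,V(y|x)\big/\sqrt{Q_p(y)},$$
with $0/0=0$. The next result, proved in Appendix B, compares every $p$ with the uniform PMF. The case $\zeta=1$ of part (b) is in the spirit of the inequalities of Friedland and Karlin [16].

**Proposition 2.** *Let $p$ be any PMF on $\mathcal X^L$.*

*(a) For an erasure channel and every $t>0$,*
$$\sum_i\min\{t,\sigma_i(p)^2\}\le\sum_\chi\min\{t,\lambda_\chi\}.$$

*(b) For a substitution channel, $V_1(y|x)=nV(y|x)^2/T$ is a channel. There is $b=b(W)>0$ such that, whenever sets $E_x\subseteq\mathcal Y^L$ satisfy $V_1(E_x|x)\le\zeta\le1$ for all $x$,*
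$$\sum_x\sum_{y\in E_x}B_p(x,y)^2\le\zeta^bT .$$

*(c) For both families and every integer $j\ge1$, $\sum_i\sigma_i(p)^{2/j}\le e^{L\Phi(1/j)}$. In particular, $\|B_p\|^2\le T$.*

The last tool turns spectral bounds into information bounds and loses only a constant factor. It needs neither symmetry nor bounded likelihood ratios. Its proof is in Appendix C.

**Proposition 3.** *Let $V$ be any finite channel with $n\ge2$ inputs, and let $\theta\in(0,1)$. Suppose that $\sum_i\min\{1,\sigma_i(p)^2/t\}\le At^{-\theta}$ for all PMFs $p$ and all $t>0$. Then every random PMF $p$ with finitely many values satisfies*
$$I(p;Y^N)\le C_\theta\big[A\,(N\log n)^\theta\big]^{1/(1+\theta)},$$
*where $C_\theta$ depends only on $\theta$.*

## V. Coding Scheme and Main Results

Define an exponent $R$ and a function $F$ in four ranges of $r=1/\beta>\log q$.

**(i)** If $r<r_1$, let $s\in(0,1)$ solve $(1+s)\Lambda'(s)-\Lambda(s)=r$, and set
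$$R=\frac{r+\Lambda(s)}{1+s}=\Lambda'(s),\qquad F=M^{\beta R}(\log M)^{\frac{2s-1}{2s+2}}.$$

**(ii)** If $r_1<r<r_2$, set
$$R=\frac{r+\log\tau}{2},\qquad F=\sqrt{\frac{\xi\beta(\log q-R)}2}\;M^{\beta R}\sqrt{\log M}.$$

**(iii)** If $r_2<r<r_3$, let $\theta\in(0,1)$ solve $\Phi(\theta)-(1+\theta)\Phi'(\theta)=r$, and set
$$R=\frac{\theta r+\Phi(\theta)}{1+\theta}=\Phi(\theta)-\theta\Phi'(\theta),\qquad F=M^{\beta R}(\log M)^{\frac{2\theta-1}{2\theta+2}}.$$

**(iv)** If $r>r_3$, set
$$R=\log\rho,\qquad F=\frac{1-\beta r_3}{2}\,M^{\beta R}\log M .$$

The left side of the equation in (i) increases from $C(W)$ to $r_1$ on $[0,1]$, and that in (iii) decreases from $r_3$ to $r_2$. So $s$ and $\theta$ exist and are unique, and $\Lambda$ is strictly convex whenever (i) is nonempty.

For $r<r_3$ we use the *sparse ensemble*. A pool consists of $m=\Theta(F/L)$ independent uniform strings $X_1,\dots,X_m$, each in $\lfloor M/m\rfloor$ copies. In (i) and (ii), the decoder thresholds a score for each string and looks for a pool whose strings nearly all pass. In (iii), it estimates the Fourier coefficients of $p$ that are least attenuated and looks for a pool close to this estimate. In (iv), all pools use the same $\rho^L$ strings, with random multiplicities.

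**Theorem 1 (Achievability).** *Let $W$ be symmetric and nondegenerate, $\xi>0$, and $0<\beta<1/\log q$. Then $\Psi\gtrsim F$ in ranges (ii) and (iv). In ranges (i) and (iii), $\Psi\gtrsim cF$ for some $c=c(W,\beta,\xi)>0$.*

**Theorem 2 (Optimality).** *Keep the assumptions of Theorem 1.*

*(a) If $W$ is an erasure channel, or a substitution channel, or has $q=2$, then $\Psi\sim F$ in ranges (ii) and (iv).*

*(b) If $W$ is an erasure channel or has $q=2$, then $\Psi=\Theta(F)$ in ranges (i) and (iii).*

The theorems are proved in Appendices D and E. We add some remarks.

1. *Theorem 1 improves (1) by a power of $M$*, because $R>C(W)\ge R_{\max}(W)$. In (i), $R=\Lambda'(s)>\Lambda'(0)$. Jensen's inequality gives $\log\tau\ge C(W)$, and in the other ranges $R>\log\tau$. If $r$ is a threshold, the same conclusion follows by using a code for a slightly smaller $r$ and ignoring the extra reads.

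2. Take quaternary molecules with erasure probability $1/2$ and $\beta\log4=0.9$. The bound (1) is $0.275\,M^{0.45}\log M$. Theorem 2 shows that the true value is
$$\Psi\sim(0.226\ldots)\sqrt\xi\;M^{0.797\ldots}\sqrt{\log M}.$$
Unlike the noiseless law, this depends on the coverage depth.

3. At moderate noise, Theorem 2(a) covers nearly all molecule lengths. For quaternary substitutions with error probability $0.05$, it determines $\Psi$ whenever $\beta\log4\notin[0.930,0.935]$. For quaternary erasures with probability $0.1$, it does so whenever $\beta\log4\notin[0.946,0.949]\cup[0.997,1)$.

4. The coefficient of $M^{\beta\log q}\log M$ given by [5, Theorem 2] is
$$\tfrac12\Big(1-\beta\log q+\tfrac\beta q\log\det WW^{\mathsf T}\Big).$$
The hypotheses there force the column sums of $W$ to be at most one. When $\rho=q$, our coefficient in (iv) has $\prod_\chi\lambda_\chi=\det(WD^{-1}W^{\mathsf T})$ in place of $\det WW^{\mathsf T}$, where $D$ is the diagonal matrix of column sums. It is therefore never smaller, and it is strictly larger for erasures. For substitutions the two agree, so Theorem 2 shows that the coefficient of [5] is optimal when it is positive.

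## VI. Summary and Future Work

We improved the scaling law of [1] for all nondegenerate symmetric channels and proved matching converses for three families. Several cases remain open. We have not found the leading constants in ranges (i) and (iii), or the behavior at the three thresholds. We have no matching converse in range (iii) for substitutions with $q\ge3$, or for general symmetric channels. Our codebooks are random, and we make no claim about decoding complexity.

## Appendix A: Proof of Proposition 1

**(a)** Symmetry gives $\bar W(\mathcal T_ay)=\bar W(y)$ and $\kappa(x+a,\mathcal T_ay)=\kappa(x,y)$. Hence $f_\chi(\mathcal T_ay)=\chi(a)f_\chi(y)$. It follows that $\mathbb E f_\chi\bar f_{\chi'}$ is unchanged on multiplication by $\chi(a)\bar\chi'(a)$, so it vanishes for $\chi\ne\chi'$. It also follows that $\bar\chi(x)\mathbb E[f_\chi(Y)|X=x]$ and $\mathbb E[|f_\chi(Y)|^2|X=x]$ do not depend on $x$. Both average to $\lambda_\chi$.

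**(b)** Fourier inversion gives $\kappa(x,y)=\sum_\chi f_\chi(y)\bar\chi(x)$. Since the rows of $W$ are distinct, the characters with $\lambda_\chi>0$ separate points. If all of them had $\lambda_\chi=1$, then $Y$ would determine $X$. So some $\lambda_\chi$ lies in $(0,1)$, while the trivial character has $\lambda_\chi=1$. Thus $\Phi$ is strictly convex and strictly decreasing, and $r_2<r_3$.

By Parseval's identity,
$$\tau_y:=\frac1q\sum_x\kappa(x,y)^2=\sum_\chi|f_\chi(y)|^2 .$$
Averaging over $\bar W$ gives $\Lambda(1)=\Phi(1)=\log\tau$. Define the PMFs
$$a_y(x)=\frac{\kappa(x,y)^2}{q\tau_y},\qquad b_y(\chi)=\frac{|f_\chi(y)|^2}{\tau_y},\qquad \tilde W(y)=\frac{\bar W(y)\tau_y}{\tau}.$$
The entropic uncertainty relation [17] states that $H(a_y)+H(b_y)\ge\log q$. Also $H(b_y)\ge\log\tau_y$, since $|f_\chi|\le1$. By concavity of entropy,
$$2\Lambda'(1)=\sum_y\tilde W(y)\big[\log q-H(a_y)+\log\tau_y\big]\le2\sum_y\tilde W(y)H(b_y)\le2H(\lambda/\tau).$$
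Since $H(\lambda/\tau)=\log\tau-\Phi'(1)$, this says that $r_1\le r_2$.

**(c)** Let $Z=\kappa(X,Y)/2$ be the posterior probability of the true input, and let $z=\mathbb EZ=\tau/2$. Conditioning on $Y$ shows that $\mathbb E[Z(1-Z)]=(1-z)/2$. Hence $2\mathbb E[Z\log Z]\le z-1$, and
$$r_1=\log2+\frac{2\mathbb E[Z\log Z]}{z}-\log z\le\log2+1-\frac1z+\log\frac1z\le\log2.\qquad\blacksquare$$

## Appendix B: Proof of Proposition 2

**(a)** Let $J$ be the random set of unerased positions. Direct computation gives $B_pB_p^{\mathsf T}=\mathbb E\,\Pi_J$, where $\Pi_J$ is the orthogonal projection onto
$$\{\sqrt p\,g:\ g\text{ depends only on }x_J\}.$$
This space is spanned by the vectors $\sqrt p\,\chi$ with $\operatorname{supp}\chi\subseteq J$.

Let $\mathcal S=\{\chi:\lambda_\chi\ge t\}$, and let $\Pi$ project onto the span of $\{\sqrt p\,\chi:\chi\in\mathcal S\}$. The contraction $(I-\Pi)\Pi_J$ has rank at most $\#\{\chi\notin\mathcal S:\operatorname{supp}\chi\subseteq J\}$. Since $\mathbb P[\operatorname{supp}\chi\subseteq J]=\lambda_\chi$,
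$$\|(I-\Pi)B_p\|^2=\mathbb E\|(I-\Pi)\Pi_J\|^2\le\sum_{\chi\notin\mathcal S}\lambda_\chi .$$
The rank of $\Pi$ is at most $|\mathcal S|$. So the left side is at least the sum of all but the $|\mathcal S|$ largest $\sigma_i(p)^2$. Bounding each of the other terms $\min\{t,\sigma_i(p)^2\}$ by $t$ proves (a).

**(b)** Squaring the entries of $S_a$ shows that $V_1=S_{a_1}^{\otimes L}$, where $a_1=1-(1-a)^2/\tau>a$. Put $\omega=\sqrt{a/a_1}<1$ and $S=S_\omega^{\otimes L}$. Then $V=V_1SS$, and $S$ is a symmetric matrix.

For any PMF $P$ and any product PMF $P'$,
$$D(PS\|P'S)\le\omega D(P\|P'). \tag{4}$$
Indeed, $S$ keeps a random set $J$ of positions and randomizes the rest, so the left side is at most $\mathbb E\,D(P_J\|P'_J)$. By convexity, each term of the chain rule for $D(P_J\|P_J')$ is at most the corresponding term for $D(P\|P')$. Each position lies in $J$ with probability $\omega$, which gives (4).

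Let
$$Z=\sum_x\sum_{y\in E_x}\frac{p(x)V_1(y|x)}{Q_p(y)},$$
which we may assume is positive. Normalize the summands to a joint PMF $\pi$, with marginals $\mu$ and $\nu$. Put $\Delta=\sum_x\mu(x)D(\pi(\cdot|x)\|V_1(\cdot|x))$. Since $\pi(\cdot|x)$ is supported on $E_x$, we have $\Delta\ge\log(1/\zeta)$. By the definition of $\pi$,
$$\log Z=-D(\mu\|p)-\Delta-\mathbb E_\nu\log Q_p .$$
Apply Jensen's inequality to $Q_p=(pV_1S)S$, and then the chain rule and (4):
$$-\mathbb E_\nu\log Q_p\le-\mathbb E_{\nu S}\log(pV_1S)=H(\nu S)+D(\nu S\|pV_1S)\le\log n+D(\mu\|p)+\omega\Delta .$$
Thus $Z\le n\zeta^{1-\omega}$, which is (b) with $b=1-\omega$.

**(c)** For erasures, the case $j=1$ is (a) with $t\to\infty$. For $\theta=1/j<1$, integrate (a) using
$$z^\theta=\theta(1-\theta)\int_0^\infty\min\{t,z\}\,t^{\theta-2}\,dt .$$

For substitutions, $S_a$ is the composition of $j$ copies of $S_{a^{1/j}}$. Accordingly, $B_p$ is a product of $j$ matrices of the same form for $S_{a^{1/j}}$. By (b) with $\zeta=1$, each factor has squared Frobenius norm at most $(1+(q-1)a^{2/j})^L=e^{L\Phi(1/j)}$. Hölder's inequality for Schatten quasi-norms,
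$$\sum_i\sigma_i(A_1\cdots A_j)^{2/j}\le\prod_{k=1}^j\|A_k\|^{2/j},$$
completes the proof. $\blacksquare$

## Appendix C: Proof of Proposition 3

Let $h,U,X$ have finitely many values, with $h$ a real vector. Let $O_u=uh+\mathcal B_u$, where $\mathcal B$ is an independent standard Brownian motion, and write $\bar h=\mathbb E[h|U,O_u]$. The I-MMSE relation [11] gives
$$\frac{d}{du}I(h;O_u|U)=\tfrac12\mathbb E\|h-\bar h\|^2,\qquad \frac d{du}I(X;O_u|U)=\tfrac12\mathbb E\big\|\mathbb E[h|X,U,O_u]-\bar h\big\|^2 . \tag{5}$$
The second identity follows from the first, since $I(X;O_u|U)=I(h;O_u|U)-I(h;O_u|U,X)$.

Here we take $U$ constant and $h=(\sqrt{Q_p(y)})_y$. Let $X$ be a fresh sample from $p$ and $Y$ its read. Put
$$G(u)=I(X;O_u)\le\log n,\qquad \Delta(u)=I(p;Y|O_u)=I(p;Y)-I(Y;O_u).$$
Below, bars and covariances are conditional on $O_u$, and symbols of conditional probability zero are omitted. Let $B=B_{\bar p}$ and
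$$K(x,y)=\operatorname{Cov}(p(x),h_y)\big/\sqrt{\bar p(x)} .$$
Then $(B^{\mathsf T}K)(y',y)=\operatorname{Cov}(Q_p(y'),h_y)/\sqrt{\bar Q(y')}$. By (5), applied to $X$ and to $Y$,
$$\mathbb E\|K\|^2=2G'(u),\qquad \mathbb E\|B^{\mathsf T}K\|^2=-2\Delta'(u).$$

Let $Z_y=\sqrt{Q_p(y)/\bar Q(y)}$. Its conditional second moment is $1$, so its conditional mean is at most $1$. Using $\log Z_y\le Z_y-1$, we obtain
$$\Delta(u)=\mathbb E\sum_y\bar Q(y)Z_y^2\log Z_y^2\le2\,\mathbb E\sum_y\bar Q(y)(Z_y^3-Z_y)=2\,\mathbb E\operatorname{tr}(B^{\mathsf T}K).$$

Let $k_i$ be the diagonal entries of $K$ in the singular bases of $B$. Then
$$\operatorname{tr}(B^{\mathsf T}K)=\sum_i\sigma_ik_i,\qquad\sum_i k_i^2\le\|K\|^2,\qquad\sum_i\sigma_i^2k_i^2\le\|B^{\mathsf T}K\|^2 .$$
The Cauchy–Schwarz inequality with weights $\sigma_i^2+t$, together with the hypothesis, yields
$$\Delta(u)^2\le8At^{-\theta}\big(-\Delta'(u)+tG'(u)\big)\qquad\text{for all }t>0 .$$
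Integrate over $[u,2u]$, use that $\Delta$ is nonincreasing, and then choose $t=\Delta(u)/\log n$. This gives
$$u\,\Delta(2u)^2\le16A(\log n)^\theta\Delta(u)^{1-\theta},$$
which also holds when $\Delta(u)=0$.

Let $\Delta_*(u)=(A(\log n)^\theta/u)^{1/(1+\theta)}$ and $k=\sup_{0<u\le N}\Delta(u)/\Delta_*(u)$. This supremum is finite because $\Delta$ is bounded. The last display implies $k^2\le64k^{1-\theta}$, so $k\le64$.

Finally, $\mathbb E\|h-\bar h\|^2\le\mathbb E\|\sqrt{Q_p}-\sqrt{\bar Q}\|^2\le\Delta(u)$. The reads are independent given $p$, so
$$I(p;Y^N)\le I(p;O_N)+N\Delta(N)\le\tfrac12\int_0^N\Delta(u)\,du+N\Delta(N)\le C_\theta N\Delta_*(N).\qquad\blacksquare$$

## Appendix D: Proof of Theorem 1

### Preliminaries

We need estimates of Bahadur–Rao type [18].

**Lemma 1.** *Fix $\theta,s\in(0,1)$. For the second line below, assume that $\Lambda$ is strictly convex. Then*
$$\sum_\chi\min\{1,\lambda_\chi/t\}\le C\,\frac{t^{-\theta}e^{L\Phi(\theta)}}{\sqrt L},\qquad \#\{\chi:\lambda_\chi\ge t\}\ge c\,\frac{t^{-\theta}e^{L\Phi(\theta)}}{\sqrt L},$$
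$$\mathbb E\log\Big(1+\frac{\kappa(X,Y)}t\Big)\le C\,\frac{t^{-s}e^{L\Lambda(s)}}{\sqrt L},\qquad \mathbb P[\kappa(X,Y)\ge t]\ge c\,\frac{t^{-s}e^{L\Lambda(s)}}{\sqrt L},$$
*where $X$ is a uniform string and $Y$ its read. The upper bounds hold for all $t>0$. The lower bounds hold for large $L$ if $\log t$ is within $O(\log L)$ of $L\Phi'(\theta)$, respectively $L\Lambda'(s)$. The constants depend only on $W,\theta,s$.*

*Proof.* Under the product law $\lambda_\chi^\theta e^{-L\Phi(\theta)}$, the variable $\log\lambda_\chi$ is a sum of $L$ i.i.d. nonconstant terms and has mean $L\Phi'(\theta)$. For any $g$ with $g(0)=0$,
$$\sum_\chi g(\lambda_\chi/t)=t^{-\theta}e^{L\Phi(\theta)}\,\mathbb E\big[g(\lambda_\chi/t)(\lambda_\chi/t)^{-\theta}\big].$$
By the Berry–Esseen theorem, every unit interval has probability $O(L^{-1/2})$. Also, an interval of sufficiently large fixed length within $O(\log L)$ of the mean has probability at least $cL^{-1/2}$. The lower bound follows at once. The upper bound follows because $\min\{1,z\}z^{-\theta}$ decays exponentially in $|\log z|$. For the second line, tilt by $\kappa^s$ and argue in the same way. $\blacksquare$

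We use random coding in the following form. Suppose that a test based on the reads has two properties with high probability: it accepts the stored pool, and it accepts an independent pool with conditional probability at most $e^{-\Gamma}$, where $\Gamma\to\infty$. By the union bound, $\lfloor e^\Gamma/\Gamma\rfloor$ random codewords can then be decoded reliably, so $\Psi\gtrsim\Gamma$.

**Lemma 2.** *In the sparse ensemble, let $\mathcal A\subseteq\mathcal X^L$ be a random set that always belongs to a family of $e^{O(m)}$ sets determined by the reads. Suppose that $\mathbb P[x\in\mathcal A]\le e^{-\alpha L+o(L)}$ uniformly in $x$, where $\alpha>0$, and that $\mathbb P[X_j\in\mathcal A]\to1$ uniformly in $j$. Then $\Psi\gtrsim\alpha mL$.*

*Proof.* By Markov's inequality, with high probability $|\mathcal A|\le ne^{-\alpha L+o(L)}$ and $\mathcal A$ contains all but $o(m)$ of the $X_j$. Accept a pool if some set of the family has these two properties for it. An independent pool is accepted with probability at most $e^{O(m)}2^me^{-(1-o(1))\alpha mL}$. $\blacksquare$

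In ranges (i) and (ii) we choose a function $\psi(x,y)$ of $\kappa(x,y)$ and compute the score
$$\operatorname{sc}(x)=\frac mN\sum_{i=1}^N\psi(x,Y_i).$$
Put $\gamma(z)=\mathbb E[\psi(z,Y)|X=0]$. By symmetry, the mean of $\operatorname{sc}(x)$ given the pool is $\sum_j\gamma(x-X_j)$.

For a nonzero letter $a$ and $s\in(0,1]$, Hölder's inequality gives $\sum_y\bar W(y)\kappa(0,y)\kappa(a,y)^s<e^{\Lambda(s)}$. The inequality is strict because the rows of $W$ are distinct. Hence, for strings,
$$\mathbb E[\kappa(z,Y)^s|X=0]\le e^{L\Lambda(s)-c\,\mathrm{wt}(z)}. \tag{6}$$
Call $z$ *short* if $\mathrm{wt}(z)\le\sqrt L$. There are $e^{o(L)}$ short strings, and $m=e^{RL+o(L)}$. So for each fixed $x$,
$$\mathbb P[\text{some }x-X_j\text{ is short}]\le e^{-(\log q-R)L+o(L)}. \tag{7}$$

### Range (i)

Here $R=\Lambda'(s)<\log q$, since $\kappa\le q$ for single letters and $\Lambda$ is strictly convex. Take
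$$m=\big\lfloor(Ne^{L\Lambda(s)}L^{-3/2})^{1/(1+s)}\big\rfloor,\qquad\psi=\mathbb 1[\kappa\ge8m],\qquad\pi=\gamma(0). \tag{8}$$
Lemma 1 gives $\pi\ge cm^{-s}e^{L\Lambda(s)}/\sqrt L$, and hence $N\pi/m\ge cL$. By Markov's inequality and (6), $\gamma(z)\le\pi/L$ unless $z$ is short. The average of $\gamma$ over $\mathcal X^L$ is $\mathbb E[\psi(X,Y)/\kappa(X,Y)]\le\pi/(8m)$.

By (7) and the Chernoff bound, a fixed $x$ satisfies $\sum_j\gamma(x-X_j)\le\pi/4$ except with probability $e^{-cL}$. For a stored string, this sum is at least $\pi$. Given the pool, $N\operatorname{sc}(x)/m$ is binomial. A second Chernoff bound shows that $\mathcal A=\{x:\operatorname{sc}(x)\ge\pi/2\}$ satisfies Lemma 2 for some $\alpha>0$. Since $mL=\Theta(F)$, this proves (i).

### Range (ii)

The inequalities $r_1<r<r_2$ say that $\Lambda'(1)<R<H(\lambda/\tau)$. In particular, $\alpha:=\log q-R$ is positive. Fix $\epsilon\in(0,1/4)$ and $R'\in(\Lambda'(1),R)$, and take
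$$m=\Big\lfloor(1-4\epsilon)\sqrt{NT/(2\alpha L)}\Big\rfloor,\qquad A=e^{R'L},\qquad\psi=\kappa\,\mathbb 1[\kappa\le A].$$
The law of large numbers, under the law tilted by $\kappa$, gives $\gamma(0)=(1-o(1))T$. By (6), $0\le\gamma(z)\le Te^{-c\,\mathrm{wt}(z)}$.

*Step 1: removing the dominant interference.* Write $\gamma=\sum_\chi\hat\gamma_\chi\chi$ and $\psi(x,y)=\sum_\chi\psi_\chi(y)\bar\chi(x)$. With $Y$ distributed as $\bar W^{\otimes L}$, we have $\hat\gamma_\chi=\mathbb E[f_\chi(Y)\bar\psi_\chi(Y)]$. Thus
$$|\hat\gamma_\chi|^2\le\lambda_\chi w_\chi,\qquad\text{where } w_\chi=\mathbb E|\psi_\chi(Y)|^2\text{ and }\sum_\chi w_\chi\le T .$$

Let $\mathcal S_0$ consist of the $\lceil m/L\rceil$ characters with the largest $\lambda_\chi$, including the trivial one. The product law $\lambda_\chi/T$ has entropy rate larger than $R$, so $\sum_{\chi\in\mathcal S_0}\lambda_\chi\le e^{-cL}T$. Put $\gamma_0=\operatorname{Re}\sum_{\chi\in\mathcal S_0}\hat\gamma_\chi\chi$ and $\gamma_1=\gamma-\gamma_0$. For a uniform string $Z$, the Cauchy–Schwarz inequality and Parseval's identity give
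$$\sum_{\chi\in\mathcal S_0}|\hat\gamma_\chi|\le e^{-cL}T,\qquad\mathbb E\gamma_1(Z)=0,\qquad\mathbb E\gamma_1(Z)^2\le T\max_{\chi\notin\mathcal S_0}\lambda_\chi\le\frac{e^{-cL}T^2}{m}. \tag{9}$$

The function $x\mapsto\sum_j\gamma_0(x-X_j)$ depends on the pool only through the numbers $\sum_j\bar\chi(X_j)$, $\chi\in\mathcal S_0$. Round their real and imaginary parts to integers. By (9), this produces a function $b(x)$ that is uniformly within $o(T)$ of the original. There are at most $(2m+1)^{2|\mathcal S_0|}=e^{O(m)}$ possibilities for $b$. So the set
$$\mathcal A=\{x:\operatorname{sc}(x)-b(x)\ge(1-2\epsilon)T\}$$
belongs to a family of the size allowed in Lemma 2.

*Step 2: the remaining interference.* Fix $x$, and consider the i.i.d. variables
$$\gamma_1(x-X_j)\,\mathbb 1[x-X_j\text{ is not short}].$$
Their absolute values are at most $T/L^2$. Their means add up to $O(Tme^{o(L)}/n)=o(T)$, and their variances add up to at most $e^{-cL}T^2$. By Bernstein's inequality and (7),
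$$\Big|\sum_j\gamma_1(x-X_j)\Big|\le\epsilon T/2 \tag{10}$$
except with probability $e^{-\alpha L+o(L)}$.

*Step 3: the variance of the score.* The function $v(z)=\mathbb E[\psi(z,Y)^2|X=0]$ takes values in $[0,AT]$ and has average at most $T$. By the Chernoff bound,
$$\frac1m\sum_jv(x-X_j)\le(1+\epsilon)T \tag{11}$$
except with probability $e^{-\epsilon^2m/(3A)}$.

*Step 4: conclusion.* Condition on a pool that satisfies (10) and (11). Then $\operatorname{sc}(x)-b(x)$ has mean at most $\epsilon T$. The score is a sum of independent terms in $[0,mA/N]$, with total variance at most $(1+\epsilon)m^2T/N$. Since $A=o(m)$, Bernstein's inequality gives
$$\mathbb P[x\in\mathcal A\mid\text{pool}]\le\exp\Big(-\frac{(1-3\epsilon)^2NT}{2(1+\epsilon+o(1))m^2}\Big)\le e^{-\alpha L}.$$

For $x=X_1$, condition on $X_1$ and apply Steps 2 and 3 to the other strings. The string $X_1$ itself adds $\gamma_1(0)=(1-o(1))T$ to the mean and $o(T)$ to the left side of (11). So, with high probability over the pool, $\operatorname{sc}(X_1)-b(X_1)$ has mean at least $(1-\epsilon)T$ and variance $O(T^2/L)$. Chebyshev's inequality gives $\mathbb P[X_1\in\mathcal A]\to1$.

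Lemma 2 now yields $\Psi\gtrsim(1-4\epsilon)\sqrt{\alpha LNT/2}$. Since $\sqrt{\alpha LNT/2}\sim F$, letting $\epsilon\to0$ proves (ii).

### Range (iii)

Here $R$ is the entropy of the nonuniform single-letter law $\mu_\theta\propto\lambda_\chi^\theta$, so $R<\log q$. Take
$$m=\big\lfloor c_0(N^\theta e^{L\Phi(\theta)}L^{-3/2})^{1/(1+\theta)}\big\rfloor,\qquad t=50m/N .$$
Then $\log t=L\Phi'(\theta)+O(\log L)$. Let $\mathcal S$ be the set of nontrivial characters with $\lambda_\chi\ge t$, and let $d=|\mathcal S|$. By Lemma 1, $d\ge mL$ if the constant $c_0$ is small enough.

Put $\hat p_\chi=\sum_xp(x)\chi(x)$. By Proposition 1(a), for every pool,
$$v_\chi=\frac1{N\lambda_\chi}\sum_{i=1}^Nf_\chi(Y_i)\quad\text{has mean }\hat p_\chi\text{ and variance at most }\frac1{N\lambda_\chi}. \tag{12}$$
Let $u(p)=\sqrt{m/d}\,(\hat p_\chi)_{\chi\in\mathcal S}$ and $\tilde u=\sqrt{m/d}\,(v_\chi)_{\chi\in\mathcal S}$. The test accepts $p'$ if $\|u(p')-\tilde u\|\le1/5$.

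*Step 1: the stored pool is accepted.* Define
$$g(y)=\big(f_\chi(y)/\sqrt{\lambda_\chi}\big)_{\chi\in\mathcal S},\qquad \mathbf e=N^{-1/2}\sum_i\big(g(Y_i)-\mathbb E[g(Y_i)|p]\big).$$
We have $\|g(y)\|^2\le d/t$ and $\mathbb E[\|\mathbf e\|^2|p]\le d$. By Proposition 1(a), the matrices $\Sigma_x=\mathbb E[g(Y)g(Y)^*|X=x]$ have trace $d$ and average to the identity. Hence $\Sigma=\frac1m\sum_j\Sigma_{X_j}$ satisfies $\mathbb E\|\Sigma\|^2\le d+d^2/m$.

Separating the diagonal and off-diagonal terms of $\|\mathbf e\|^2$ gives
$$\operatorname{Var}(\|\mathbf e\|^2\mid p)\le\frac{4d^2}{Nt}+2\|\Sigma\|^2 .$$
The right side has expectation $o(d^2)$. So $\|\mathbf e\|^2\le2d$ with high probability, and then $\|u(p)-\tilde u\|^2\le2m/(Nt)=1/25$.

*Step 2: correlations are small.* Let $\gamma(z)=\frac1d\operatorname{Re}\sum_{\chi\in\mathcal S}\chi(z)$. We claim that $|\gamma(z)|\le1/L$ for all but $e^{o(L)}$ strings $z$.

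The set $\mathcal S$ is a union of type classes over the $\rho$ single-letter characters with $\lambda_\chi>0$. Call a type $\mu$ *regular* if $\mu\ge\mu_\theta/2$ entrywise. Under the tilted law, irregular types have probability at most $e^{-cL}$. They therefore contribute at most $t^{-\theta}e^{L\Phi(\theta)-cL}$ elements to $\mathcal S$, an exponentially small fraction.

For a regular $\mu$ and unit complex numbers $\omega_\chi$, define $\varphi(a)=\sum_\chi\mu_\chi\omega_\chi\chi(a)$ on single letters. The coefficient of $\prod_\chi\omega_\chi^{L\mu_\chi}$ in $\prod_i\varphi(z_i)$ is the average of $\chi(z)$ over the type class, multiplied by the $\mu^{\otimes L}$-probability of that class. The average therefore has modulus at most
$$(L+1)^q\max_\omega\prod_i|\varphi(z_i)| .$$
If $|\varphi(a)|=|\varphi(a')|=1$, then $\chi(a-a')$ is the same for all $\rho$ characters, so $a=a'$ by Proposition 1(b). By compactness, for every regular $\mu$ and every $\omega$, all letters but at most one satisfy $|\varphi(a)|\le1-c$. So $|\gamma(z)|\le1/L$ unless $z$ is within Hamming distance $O(\log L)$ of a constant string. This proves the claim.

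*Step 3: an independent pool is rejected.* For uniform $Z$, we have $\mathbb E\gamma(Z)=0$ and $\mathbb E\gamma(Z)^2\le1/d$. Fix $0<a<\min\{1/8,\log q-R\}$. Step 2 gives
$$\mathbb Ee^{aL\gamma(Z)}\le1+a^2L^2/d+e^{aL+o(L)}/n .$$
Hence $s_p(x)=\sum_j\gamma(x-X_j)$ satisfies $\mathbb Ee^{aLs_p(x)}\le e^{a^2L+1}$. By Markov's inequality, with high probability
$$\frac1n\sum_xe^{aLs_p(x)}\le e^{2a^2L}.$$
For such $p$, and an independent pool $p'$ with strings $X'_i$, the Chernoff bound gives
$$\operatorname{Re}\langle u(p'),u(p)\rangle=\frac1m\sum_is_p(X_i')<\frac12$$
except with probability $e^{-amL/4}$.

Also, $\|u(p)\|^2=1+\frac1m\sum_{i\ne j}\gamma(X_i-X_j)$ has mean $1$ and variance at most $2/d$. Outside the exceptional events, therefore, $\|u(p')-u(p)\|\ge\frac12-o(1)>\frac25$, and $p'$ is rejected. Thus $\Psi\gtrsim amL/4$, and $mL=\Theta(F)$.

### Range (iv)

Let $\mathcal S$ be the set of all $d=\rho^L$ characters with $\lambda_\chi>0$. For independent uniform strings $x_1,\dots,x_d$, orthogonality shows that the matrix $\Xi=(\chi(x_j))_{\chi\in\mathcal S,\,j\le d}$ has $\mathbb E|\det\Xi|^2=d!$. Fix strings with $|\det\Xi|^2\ge d!$.

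A pool contains $k_j$ copies of $x_j$, where the $k_j$ are independent and uniform on $\{1,\dots,\lfloor M/d\rfloor\}$. Put $w_\chi=N\lambda_\chi/M^2$ and $\|z\|_w^2=\sum_\chi w_\chi|z_\chi|^2$. With $v$ as in (12), accept the count vector $k$ if
$$\|\Xi k-M'v\|_w^2\le dL\quad\text{for some integer }1\le M'\le M .$$
Taking $M'=\sum_jk_j$ and using (12) and Markov's inequality, we see that the stored pool is accepted with probability at least $1-1/L$.

Now fix $v$ and $M'$. For $U$ uniform on $[-\frac12,\frac12]^d$, we have $\mathbb E\|\Xi U\|_w^2\le d^2N/M^2=o(d)$. So at least half of the unit cube centered at any $k$ that passes for this $M'$ lies in the ellipsoid
$$\{z\in\mathbb R^d:\|\Xi z-M'v\|_w\le2\sqrt{dL}\}.$$
The matrix $\Xi^*\operatorname{diag}(w)\,\Xi$ is real, because $\lambda_{\bar\chi}=\lambda_\chi$. Hence the ellipsoid has volume at most $(CL)^{d/2}(d!\prod_\chi w_\chi)^{-1/2}$.

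Sum over $M'$ and divide by $\lfloor M/d\rfloor^d$. An independent pool is accepted with probability at most $e^{-\Gamma}$, where
$$\Gamma=\frac12\sum_{\chi\in\mathcal S}\log\frac{N\lambda_\chi}{d}-O(d\log L)=\frac{dL}{2}\big(r-r_3-o(1)\big)\sim F.\qquad\blacksquare$$

## Appendix E: Proof of Theorem 2

Let $p$ be the pool of a uniformly chosen message. By Fano's inequality and Theorem 1, it suffices to bound $I(p;Y^N)$ from above.

### Preliminaries

*Binary inputs.* We recall the comparison of [13], [14]. Let $q=2$, let $W_0,W_1$ be the rows of $W$, and let $\eta=\lambda_\chi$ for the nontrivial character. The second derivative of $P\mapsto\eta H(P)-H(PW)$ is
$$\frac1{P(0)P(1)}\Big(1-\eta-\sum_y\frac{W_0(y)W_1(y)}{(PW)(y)}\Big).$$
The sum is convex in $P$ and invariant under exchanging the inputs. Its minimum is therefore at the uniform $P$, where it equals $1-\eta$. So the function is concave, and $I(U;Y)\le\eta I(U;X)$ for every Markov chain $U-X-Y$ through $W$.

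The erasure channel with parameter $\eta$ attains equality. Replace the $NL$ channel uses by erasure channels one at a time, each time conditioning on the other outputs. No replacement decreases $I(p;Y^N)$. By Proposition 1(c), the two channels have the same ranges and the same $F$. It remains to treat erasure and substitution channels.

*Side information.* Let $X$ be a fresh sample from $p$, with read $Y$. If $U$ is independent of these and of the reads given $p$, then
$$I(p;Y^N)\le I(p;U)+I(p;Y^N|U)\le I(p;U)+N\,I(p;Y|U). \tag{13}$$

Let $Z^m$ be $m$ noiseless samples from $p$. If a function $g$ takes $k$ values, then
$$I(p;g(X)|Z^m)\le\log(1+k/m). \tag{14}$$
To see this, predict $g(X)$ by the add-one estimator $(\text{count}+1)/(m+k)$, and use Jensen's inequality together with
$$\mathbb E\frac1{\mathrm{Bin}(m,\pi)+1}\le\frac1{(m+1)\pi}. \tag{15}$$

### Ranges (i) and (iii), for erasures

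In range (i), take $U=Z^m$ with $m$ as in (8). Given the set $J$ of unerased positions, a read takes $q^{|J|}=\kappa(X,Y)$ values. By (13), (14) and Lemma 1,
$$I(p;Y^N)\le mL\log q+N\,\mathbb E\log\big(1+\kappa(X,Y)/m\big)=O(mL)=O(F).$$

In range (iii), Proposition 2(a) and Lemma 1 allow $A=Ce^{L\Phi(\theta)}/\sqrt L$ in Proposition 3. This gives $I(p;Y^N)=O(F)$.

### Range (ii)

Put $\alpha=\log q-R>0$, so that $F\sim\sqrt{\alpha LNT/2}$. Fix $\epsilon\in(0,1/2)$ and let $m=\lceil\epsilon\sqrt{NT/L}\,\rceil$. Bounds of the form $O(\epsilon F)$ below hold for large $L$, with constants independent of $\epsilon$.

We use the loss $\ell(a,b)=a\log(a/b)-a+b$. It satisfies
$$\ell(a,b)\le\frac{(a-b)^2}{b},\qquad\ell(a,b)\le\frac{(a-b)^2}{2\min\{a,b\}}. \tag{16}$$
For random $a$, the expectation $\mathbb E\,\ell(a,b)$ is minimized at $b=\mathbb Ea$.

*Step 1: heavy and light outputs.* For each $y\in\mathcal Y^L$, put
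$$\nu_y=\max_xV(y|x),\qquad K_y=\sum_{j=1}^m\frac{V(y|Z_j)}{\nu_y},\qquad\mu_y=\mathbb E[K_y|p]=\frac{mQ_p(y)}{\nu_y}.$$
Let $\mathcal G$ be the event that $|K_y-\mu_y|\le\frac\epsilon2\max\{\mu_y,L^2\}$ for all $y$. The Chernoff and union bounds give $\mathbb P[\mathcal G^c]\le e^{-cL^2}$.

Call $y$ *heavy* if $K_y\ge L^2$, and *light* otherwise. On $\mathcal G$, light outputs have $\mu_y\le2L^2$, and heavy outputs satisfy
$$Q_0(y)\le Q_p(y)\le\frac{1+\epsilon}{1-\epsilon}Q_0(y),\qquad\text{where } Q_0(y)=\frac{(1-\epsilon)\nu_yK_y}{m}. \tag{17}$$

**Lemma 3.** *For erasure and substitution channels, there are finite-valued side information $U$, which includes $(Z^m,\mathbb 1_{\mathcal G})$, and a function $\tilde Q$ of $U$, such that $H(U)=O(\epsilon F)$ and*
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{y\text{ light}}\ell\big(Q_p(y),\tilde Q(y)\big)\Big]=O(\epsilon F/N).$$

*Proof for erasures.* Take $U=(Z^m,\mathbb 1_{\mathcal G})$ and $\tilde Q(y)=\nu_y(K_y+\epsilon^2)/m$. Fix $p$. The count $K_y$ is binomial, and the loss at $y$ is $\frac{\nu_y}m\ell(\mu_y,K_y+\epsilon^2)$.

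If $\mu_y\le\epsilon^2$, then $\mathbb E\,\ell(\mu_y,K_y+\epsilon^2)\le\mathbb E[K_y+\epsilon^2]\le2\epsilon^2$. For every $\mu_y$, (15) and (16) give
$$\mathbb E\,\ell(\mu_y,K_y+\epsilon^2)\le\epsilon^{-2}\,\mathbb E\frac{2(\mu_y-K_y-1)^2+2}{K_y+1}\le4\epsilon^{-2}.$$

We now show that few outputs have $\mu_y\in(\epsilon^2,2L^2]$. The weights $\nu_y/T$ form a PMF, which can be sampled as follows. Reveal the symbols of a uniform string in random order, obtaining outputs $y_0,\dots,y_L$. Then return $y_k$ for an independent $k\sim\mathrm{Bin}(L,q\eta/\tau)$.

The number $\mu_{y_k}/m$ is the $p$-mass of the strings compatible with $y_k$, so it is nonincreasing in $k$. At each step, at most one of the $q$ possible symbols retains more than half of this mass. Hence the sequence spends at most two steps on average in each interval $(z,2z]$. Since $\max_i\mathbb P[k=i]=O(L^{-1/2})$, the event $\mu_y\in(\epsilon^2,2L^2]$ has probability $O(\log L/\sqrt L)$ under $\nu_y/T$.

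The total loss is thus at most $\frac Tm(2\epsilon^2+o(1))=O(\epsilon F/N)$.

*Proof for substitutions.* Let $\mathcal L$ be the set of light outputs, and let $\zeta=2L^2(1+(q-1)a)^L/m$. By (3) and $r>\log q$, this number is exponentially small. On $\mathcal G$ we have $Q_p\le\zeta/n$ throughout $\mathcal L$. So, by Proposition 2(c),
$$\sum_xp(x)V_1(\mathcal L|x)=\frac nT\sum_x\sum_{y\in\mathcal L}B_p(x,y)^2Q_p(y)\le\zeta .$$
The set $\mathcal X_0=\{x:V_1(\mathcal L|x)>\sqrt\zeta\}$ is determined by $Z^m$, and on $\mathcal G$ it has $p(\mathcal X_0)\le\sqrt\zeta$.

Add to $U$ the number $p(\mathcal X_0)$, which has at most $(M+1)^2$ values. Also add $m$ fresh samples from each of $p(\cdot|\mathcal X_0)$ and $p(\cdot|\mathcal X_0^c)$, omitting a part of mass zero. Then $H(U)=O(mL)=O(\epsilon F)$.

Average $V(\cdot|x)$ over each of the two samples, and weight the averages by the two masses. This gives an unbiased estimate $\hat Q$ of $Q_p$. Given $p$ and $Z^m$ in $\mathcal G$, Proposition 2(b) yields
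$$\sum_{y\in\mathcal L}\frac{\operatorname{Var}\hat Q(y)}{Q_p(y)}\le\frac1m\Big(p(\mathcal X_0)\|B_p\|^2+\sum_{x\notin\mathcal X_0}\sum_{y\in\mathcal L}B_p(x,y)^2\Big)\le\frac Tm\big(\zeta^{1/2}+\zeta^{b/2}\big).$$
Take $\tilde Q=\hat Q+1/(nN)$. Treating the cases $\hat Q(y)\ge Q_p(y)/2$ and $\hat Q(y)<Q_p(y)/2$ separately, we get
$$\ell(Q_p(y),\tilde Q(y))\le4\log(nN)\frac{(Q_p(y)-\hat Q(y))^2}{Q_p(y)}+\frac1{nN}.$$
The total loss is therefore $o(F/N)$. $\blacksquare$

*Step 2: replacing the reads by a Gaussian observation.* On $\mathcal G$, put $\phi(x)_y=V(y|x)/\sqrt{Q_0(y)}$ for heavy $y$. In all other cases put $\phi(x)_y=0$. The map $\phi$ is determined by $U$. By (17) and Proposition 2(c),
$$\mathbb E\|\phi(X)\|^2\le T':=\frac{1+\epsilon}{1-\epsilon}T .$$
Let $h=\sum_xp(x)\phi(x)$, let $O_u$ be as in Appendix C, and put $J(i,u)=I(p;Y^i,O_u|U)$. With bars denoting expectations given $(U,Y^i,O_u)$,
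$$J(i+1,u)-J(i,u)=\mathbb E\sum_y\ell\big(Q_p(y),\bar Q(y)\big).$$

For heavy $y$ on $\mathcal G$, both arguments are at least $Q_0(y)$. By (16) and (5), these terms contribute at most $\frac12\mathbb E\|h-\bar h\|^2=\partial_uJ(i,u)$. For light $y$, replacing $\bar Q$ by $\tilde Q$ cannot decrease the expected loss, so Lemma 3 applies. The event $\mathcal G^c$ contributes at most $e^{-cL^2}L\log|\mathcal Y|$. Hence
$$J(i+1,u)-J(i,u)\le\partial_uJ(i,u)+\delta,\qquad\delta=O(\epsilon F/N).$$

Let $\tilde J(v,u)=\mathbb E\,J(\mathrm{Poisson}(v),u)$. Then $\partial_v\tilde J\le\partial_u\tilde J+\delta$. Integrate along the line $u+v=N'$, where $N'=(1+\epsilon)N$. Since $\mathbb P[\mathrm{Poisson}(N')\ge N]\to1$,
$$(1-o(1))\,I(p;Y^N|U)\le\tilde J(N',0)\le I(p;O_{N'}|U)+O(\epsilon F). \tag{18}$$

*Step 3: the Gaussian observation.* Now let $\bar h=\mathbb E[h|U,O_u]$ and $G(u)=I(X;O_u|U)$. By data processing and (14),
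$$G(u)\le I(X;p|U)\le I(X;p|Z^m)\le\log(1+n/m)=\alpha L+o(L).$$
Given $(p,U,O_u)$, the mean of $\phi(X)$ is $h$. Therefore, by (5),
$$\mathbb E\|h-\bar h\|^2=\mathbb E\langle\phi(X),h-\bar h\rangle=\mathbb E\big\langle\phi(X),\mathbb E[h|X,U,O_u]-\bar h\big\rangle\le\sqrt{2T'G'(u)} .$$
Integrating and applying the Cauchy–Schwarz inequality,
$$I(p;O_{N'}|U)\le\frac12\int_0^{N'}\sqrt{2T'G'(u)}\,du\le\sqrt{\tfrac12T'N'G(N')}\le(1+O(\epsilon))F .$$
Together with (13), (18) and $H(U)=O(\epsilon F)$, this gives $I(p;Y^N)\le(1+O(\epsilon))F$. Let $\epsilon\to0$.

### Range (iv)

Let $U_0$ record, for each $x$, either that $p(x)=0$ or the value of $\lfloor\log_2p(x)\rfloor$. Positive masses are at least $1/M$, so $H(U_0)=O(n\log L)$. The PMF $\bar p=\mathbb E[p|U_0]$ satisfies $p\ge\bar p/2$. Put
$$\phi(x)=V(\cdot|x)\big/\sqrt{Q_{\bar p}},\qquad h=\sum_xp(x)\phi(x),$$
omitting outputs with $Q_{\bar p}(y)=0$. Let $O_N$ be the Gaussian observation of $h$.

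Given $U_0$, the vector $h$ lies in a known space of dimension at most $n$. Projecting $O_N/N$ onto this space estimates $h$ with mean squared error at most $n/N$. Since $Q_p\ge Q_{\bar p}/2$, (16) gives $N\,I(p;Y|U_0,O_N)\le2n$.

Let $U_1$ be the histogram of $n$ noiseless samples from $p$. It has at most $4^n$ values. The average of $\phi$ over these samples estimates $h$. Given $U_0$, its error has second-moment matrix at most $B_{\bar p}^{\mathsf T}B_{\bar p}/n$. The Gaussian maximum-entropy bound gives
$$I(p;O_N|U_0)\le H(U_1)+\frac12\,\mathbb E\sum_{i=1}^n\log\big(1+N\sigma_i(\bar p)^2/n\big).$$

Fix an integer $j\ge1$. Use $\log(1+z)\le j\log(1+z^{1/j})$, Jensen's inequality, Proposition 2(c) and (13):
$$I(p;Y^N)\le\frac{jn}2\log\Big(1+(N/n)^{1/j}e^{L[\Phi(1/j)-\Phi(0)]}\Big)+O(n\log L).$$
By convexity, $r-\log q+j[\Phi(1/j)-\Phi(0)]\ge r-r_3>0$. So the right side equals
$$\frac{nL}2\Big(r-\log q+j\big[\Phi(1/j)-\Phi(0)\big]+o(1)\Big).$$
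Letting $j\to\infty$ gives $\Psi\lesssim\frac{nL}2(r-r_3)\sim F$. $\blacksquare$
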